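\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{Thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}

\title{Semi-Supervised Regression over Convex Bodies:\\
Measuring the value of unlabeled data by a complex Gaussian width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much unlabeled data can improve prediction in a correctly specified Gaussian linear model, when the competitor is the best supervised procedure. The coefficient vector lies in an arbitrary symmetric convex body $K\subset\R^p$. The covariance of the covariates is the sum of an unknown matrix of rank at most $k$, where $k\ge1$, and an unknown matrix within a factor of two of a given reference. For $n$ labeled and $m$ unlabeled observations with $n+m\ge Ck\log p$, we find the minimax prediction error at fixed confidence, over all predictors and at every noise level, up to absolute constant factors in the error and in $n$. It equals the error under a known covariance plus $\omega/\sqrt{n+m}$. Here $\omega$ is a new width of a localization of $K$, obtained by bounding the support function with a root of a polynomial and evaluating that polynomial at a \textit{complex} Gaussian vector.

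For every norm, we show that this width, the minimax separation in Gaussian signal detection, and the best second moment lower bound for that separation agree up to absolute constants. We compute the resulting error for $\ell_q$ balls with $1<q\le2$, identity reference and $p\ge60n$, and extend the main theorem to generalized linear models with a bi-Lipschitz link. The estimator that attains the bound is not computationally efficient.
\end{abstract}

\section{Introduction}
\subsection{Background and related work}
Semi-supervised learning (SSL) aims to improve prediction by using covariate vectors whose responses were not observed. In linear regression with fixed dimension, the first order gains found by \cite{chakrabortty2018} and \cite{azriel2022} require a misspecified model. \cite{yuval2022} studied the correctly specified model under \textit{total information}, meaning an unlimited unlabeled sample. They replaced the label-free part of the empirical loss by its expectation, and proved that with Gaussian covariates the basic form of this estimator never beats both least squares and the null model. \cite{yuval2023} then showed that suitable mixtures of supervised and semi-supervised estimators improve on least squares. These results compare particular estimators. They leave open when SSL beats \textit{every} supervised procedure, and how many unlabeled observations it needs in order to do so. \cite{yuval2022} also leave the analysis of regularized models for future work. For related questions in classification, see \cite{golovnev2019} and \cite{gopfert2019}.

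A second line of work treats regression under a convex constraint. \cite{lecue2013} bound the error of constrained least squares by localized Gaussian widths. \cite{mendelson2017} showed that the minimax error is governed by a smaller quantity, the local entropy, but his procedure uses the population distances between predictors. \cite{bartl2025} assume that these distances are known up to a constant factor. This is the kind of knowledge that unlabeled data should supply. More is known for Euclidean constraints. \cite{dicker2016} found the asymptotic minimax risk under a known covariance, while \cite{tsigler2023}, \cite{hucker2022} and \cite{kim2026} analyze ridge and principal component regression, which do not use the covariance. We know of no characterization of the minimax error over all predictors for a general convex constraint when the distances must be learned from data.

In this paper we give such a characterization for Gaussian covariates that follow an approximate factor model. It holds for every symmetric convex constraint, and covers the range from supervised learning to total information. The contribution of the unlabeled data is governed by a third quantity, which can be polynomially smaller than the Gaussian width and polynomially larger than the local entropy would suggest.

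\subsection{Notations, assumptions, and main idea}
We observe $n\ge1$ labeled pairs $(x_i,y_i)\in\R^p\times\R$ and $m\ge0$ further covariate vectors, all independent. We write $N=n+m$ and assume $p\ge2$. A \textit{body} is a compact convex set with nonempty interior that is symmetric about the origin.

\begin{Assump}\label{A1}
The response is $y=x^T\beta+\epsilon$, where $\epsilon\sim\Nor(0,\sigma^2)$ is independent of $x$, $\sigma\ge0$, and $\beta$ belongs to a given body $K\subset\R^p$.
\end{Assump}

\begin{Assump}\label{A2}
For a given positive definite matrix $\Sigma$ and a given $1\le k\le p$, the covariate vectors have distribution $\Nor(0,\Gamma)$, where
\[
\Gamma=\Omega+AA^T,\qquad \tfrac12\Sigma\preceq\Omega\preceq\Sigma,\qquad A\in\R^{p\times k}.
\]
Both $\Omega$ and $A$ are unknown, and the size of $A$ is unrestricted.
\end{Assump}

Assumption \ref{A2} is a Gaussian version of the approximate factor model of \cite{chamberlain1983}. Replacing $x$ by $\Sigma^{-1/2}x$ and $K$ by $\Sigma^{1/2}K$, we take $\Sigma=I$ from now on.

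A procedure may use $K$, $\Sigma$, $k$, $\sigma$ and independent randomization, and may return any measurable predictor $\hat f$, linear or not. It has \textit{accuracy} $\eta$ if, for every $\beta$ and $\Gamma$ as above,
\[
\PP\left(\E_{x_0}\left[(\hat f(x_0)-x_0^T\beta)^2\right]\le\eta^2\right)\ge0.99,
\]
where $x_0$ is a new covariate vector. The minimax error $\Err(n,m)$ is the infimum of the attainable accuracies. Thus $\Err(n,0)$ is the error of the best supervised procedure. We write $\Err(n,\infty)$ for the minimax error when the procedure is also given $\Gamma$.

Let $|\cdot|$ be the Euclidean norm, $B$ its unit ball, and $\|t\|_\Gamma^2=t^T\Gamma t$. The letters $C,c$ denote positive absolute constants that may change from line to line. A set is $s$-separated if its pairwise distances exceed $s$. Put $K_r=K\cap rB$, and let the \textit{local entropy} $D(r)$ be the logarithm of the largest size of an $r/2$-separated subset of $K_r$. Since $K_r/r$ shrinks as $r$ grows, $D$ is nonincreasing. For real $n>0$ define
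\begin{equation}\label{rn}
r_n=\inf\left\{r>0:\ (k+D(r))\left(1+\sigma^2/r^2\right)\le n\right\},
\end{equation}
with $\inf\emptyset=\infty$. This is the rate of \cite{mendelson2017}, with $k$ added to account for the factors.

For a set $T\subset\R^p$, let $h_T(x)=\sup_{t\in T}t^Tx$. Let $\xi,\xi'$ be independent standard Gaussian vectors, so that $w(T)=\E h_T(\xi)$ is the Gaussian width, and put $\zeta=\xi+i\xi'$. A \textit{majorant} of $T$ is a function $\psi=|P|^{1/d}$ on $\mathbb C^p$, where $P$ is a homogeneous polynomial of some degree $d\ge1$ with real coefficients, such that $\psi(x)\ge h_T(x)$ for all real $x$. We define the \textit{complex width} of $T$ at level $N$ by
\begin{equation}\label{omega}
\omega_N(T)=\inf\left\{t>0:\ \PP(\psi(\zeta)>t)\le e^{-N}\text{ for some majorant }\psi\text{ of }T\right\}.
\end{equation}
With the real vector $\xi$ in place of $\zeta$, this would be a quantile of $h_T(\xi)$. A complex argument allows cancellation. For $T=B$ and $P(z)=\sum_jz_j^2$, the value $\psi(\xi)$ is of order $p^{1/2}$, whereas $\psi(\zeta)$ is of order $p^{1/4}$.

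Our main result states that under Assumptions \ref{A1} and \ref{A2}, if $N\ge Ck\log p$, then $\Err(n,m)$ equals
\begin{equation}\label{rho}
\rho(n,N)=r_n+\frac{\omega_N(K_{r_n})}{\sqrt N}
\end{equation}
up to absolute constant factors in the error and in $n$. The first term is the error under total information, and the second is the part that unlabeled data can reduce.

The idea is as follows. Two coefficient vectors in $K$ can be close in Euclidean norm and still predict very differently, because they load differently on a hidden factor. A good procedure must find such factors, and we show that this is as hard as detecting a Gaussian mean in the norm $h_{K_r}$. A majorant solves the detection problem even when the noise covariance $\Omega$ is unknown, since a second linear combination of the covariate vectors can serve as imaginary noise. The resulting test yields directions that predict the factors. No labels are used until the final choice among candidates.

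Several ingredients have earlier sources. Imaginary noise is used to cancel measurement error by \cite{novick2002}, and polynomial approximation of norms is studied by \cite{barvinok2003}. The Hermite expansion in Theorem \ref{T1} is the transform of \cite{bargmann1961}, also familiar from the low-degree method \citep{kunisky2019}. Turning a learner into a test follows \cite{vadhan2017} and \cite{kothari2018}. Building candidates by enumeration on an unlabeled sample is in the spirit of \cite{hopkins2022}. Other borrowed arguments are credited where they are used.

Section \ref{S2} develops the complex width and its relation to detection. Section \ref{S3} proves the main result and evaluates it for $\ell_q$ constraints. Section \ref{S4} extends it to generalized linear models, and Section \ref{S5} discusses its scope.

\section{The complex width}\label{S2}
We use standard facts on Gaussian vectors, for which see \cite{ledoux1991} and \cite{vershynin2018}. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean or median by more than $s$, in a given direction, with probability at most $e^{-s^2/2}$. A standard Gaussian $M\times p$ matrix $G$ satisfies Chevet's inequality
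\[
\E\sup_{t\in T}|Gt|\le w(T)+\sqrt M\sup_{t\in T}|t|,
\]
and the expectation of its smallest singular value is at least $\sqrt M-\sqrt p$. We also use Dudley's entropy bound, and the fact that linear contractions do not increase $w$.

\subsection{Basic properties}
The width $\omega_N(T)$ is nondecreasing in $N$ and in $T$, and $\omega_N(\lambda T)=\lambda\omega_N(T)$ for $\lambda\ge0$. Its value does not change if we allow finite maxima $\psi=\max_{j\le J}|P_j|^{1/d_j}$ as majorants. Indeed, let $d$ be a common multiple of the numbers $2d_j$, and let $P=\sum_jP_j^{d/d_j}$. Then $|P|^{1/d}\ge\psi$ on $\R^p$, while $|P|^{1/d}\le J^{1/d}\psi$ on $\mathbb C^p$, and $d$ can be arbitrarily large.

For a body $T\subset rB$ and $N\ge1$ we have
\begin{equation}\label{twobounds}
\omega_N(T)\le C\left(r\sqrt N+\min\left\{w(T),\ r(pN)^{1/4}\right\}\right).
\end{equation}
For the first bound, use $2\max_t|t^Tz|$ over a sufficiently dense finite subset of $T$, together with Gaussian concentration. For the second, use $r|\sum_jz_j^2|^{1/2}$, and apply Bernstein's inequality to the centered variables $\zeta_j^2$.

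The next proposition lets us move between scales at which the local entropy is small.

\begin{prop}\label{Ploc}
(a) For $t\in K$, $s>0$ and an integer $j\ge1$, every $s$-separated subset of $K\cap(t+2^jsB)$ has at most $e^{jD(s)}$ points.

(b) If $N\ge2$, $D(r)\le N$ and $R\ge r>0$, then $\omega_{N-1}(K_R)\le4\omega_N(K_r)+CR\sqrt N$.
\end{prop}
\begin{proof}
Since $K\cap(t+2sB)\subset t+2K_s$, part (a) holds for $j=1$. A maximal separated subset then gives a cover of $K\cap(t+2sB)$ by at most $e^{D(s)}$ balls of radius $s$ centered in $K$. Iterating this and using the monotonicity of $D$ proves (a).

For (b), let $F$ be a maximal $r$-separated subset of $K_R$, so that $K_R\subset F+2K_r$. For $0<s\le2R$, part (a) at scale $\max(s,r)$ shows that an $s$-separated subset of $F$ has at most $\exp(N\log_2(4R/s))$ points. Dudley's bound gives $w(F)\le CR\sqrt N$. Hence $\max_{t\in F}|t^T\zeta|\le CR\sqrt N$ with probability at least $1-e^{-N}$. If $\psi$ is a majorant of $K_r$, then
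\[
\max\left\{2\max_{t\in F}|t^Tz|,\ 4\psi(z)\right\}
\]
is a majorant of $K_R$. The claim follows because $2e^{-N}\le e^{-(N-1)}$.
\end{proof}

The main property of majorants is that complex Gaussian noise is unlikely to make them much smaller. This holds whatever the degree of the polynomial and whatever the covariance of the noise.

\begin{prop}\label{Pcw}
There is an absolute constant $C_1$ with the following property. Let $\psi=|P|^{1/d}$ for a polynomial $P$ of degree $d\ge1$, and let $\xi_1,\xi_2$ be independent $\Nor(0,\Omega)$ vectors, with $\Omega\succeq0$ arbitrary. Then for all $z\in\mathbb C^p$ and $t>0$,
\[
\psi(z)\,\PP\big(\psi(z+\xi_1+i\xi_2)\le t\big)\le C_1t.
\]
\end{prop}
\begin{proof}
Put $W=\xi_1+i\xi_2$. The function $\lambda\mapsto\psi(z+\lambda W)$ is subharmonic on $\mathbb C$, and $e^{i\varphi}W$ has the same law as $W$. Averaging over $\varphi$ gives $\E\psi(z+W)\ge\psi(z)$.

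Theorem 8 of \cite{carbery2001}, with their $q=1$, states that a real polynomial $Q$ of degree at most $d'$ in a log-concave random vector satisfies
\[
\E\left[|Q|^{1/d'}\right]\PP\left(|Q|^{1/d'}\le t\right)\le C_1t.
\]
Write $W$ as a linear image of a standard Gaussian vector, and apply this to $Q=|P(z+W)|^2$ with $d'=2d$.
\end{proof}

\subsection{Signal detection in an arbitrary norm}
Consider one observation $Y=\theta+\xi$. Let $s_N(T)$ be the infimum of the numbers $s$ for which some randomized test of $\theta=0$ has size at most $e^{-N}$, and power at least $1/2$ whenever $h_T(\theta)\ge s$.

The usual lower bound for $s_N(T)$ comes from the second moment of a likelihood ratio \citep{ingster2003}. Let $\chi_N(T)$ be the supremum of the numbers $s$ for which some prior on $\{h_T\ge s\}$ satisfies
\[
\E e^{\theta^T\theta'}\le e^N/5,
\]
where $\theta,\theta'$ are independent draws from the prior.

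\begin{Thm}\label{T1}
For every body $T$ and every $N\ge3$,
\[
\chi_N(T)\ \le\ s_N(T)\ \le\ 2C_1\,\omega_N(T)\ \le\ 32C_1\,\chi_N(T).
\]
\end{Thm}
\begin{proof}
Let $L_\theta(y)=e^{\theta^Ty-|\theta|^2/2}$. In $L^2$ of the standard Gaussian measure, $\langle L_\theta,L_{\theta'}\rangle=e^{\theta^T\theta'}$. Under a prior as in the definition of $\chi_N$, the Cauchy--Schwarz inequality bounds the average power of a test of size $e^{-N}$ by $5^{-1/2}<1/2$. This proves the first inequality.

For the second, take $\psi$ and $t$ as in (\ref{omega}), and reject when $\psi(Y+i\xi')>t$. The size is at most $e^{-N}$. By Proposition \ref{Pcw}, the power is at least $1/2$ when $h_T(\theta)\ge2C_1t$.

For the third, let $s>\chi_N(T)$. Let $L_*$ be the element of least norm in the closed convex hull of $\{L_\theta:h_T(\theta)=s\}$. Then $\|L_*\|^2\ge e^N/5$, and $\langle L_*,L_\theta\rangle\ge\|L_*\|^2$ for all these $\theta$. Thus $\phi=L_*/\|L_*\|^2$ satisfies
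\[
\|\phi\|^2\le5e^{-N},\qquad \E\phi(\theta+\xi)\ge1\quad\text{whenever }h_T(\theta)=s.
\]
Expand $\phi=\sum_\nu c_\nu\mathrm{He}_\nu$ in monic Hermite polynomials, and set $F_d(z)=\sum_{|\nu|=d}c_\nu z^\nu$. We have $\E\,\mathrm{He}_\nu(\theta+\xi)=\theta^\nu$, and the monomials $\zeta^\nu$ are orthogonal with $\E|\zeta^\nu|^2=2^{|\nu|}\nu!$. Therefore
\[
\E\phi(\theta+\xi)=\sum_{d\ge0}F_d(\theta),\qquad \sum_{d\ge0}2^{-d}\,\E|F_d(\zeta)|^2=\|\phi\|^2.
\]
Since $|F_0|\le\|\phi\|<1/2$, every $\theta$ with $h_T(\theta)=s$ satisfies $|F_d(\theta)|>4^{-d}$ for some $d\ge1$. By compactness, finitely many degrees suffice. By homogeneity, $\psi=4s\max_d|F_d|^{1/d}$, with the maximum over these degrees, is a majorant of $T$. Finally,
\[
\PP(\psi(\zeta)>16s)\le\sum_{d\ge1}16^{-d}\,\E|F_d(\zeta)|^2\le\|\phi\|^2/8\le e^{-N}.\qedhere
\]
\end{proof}

Thus the second moment method, with the best prior, is sharp up to an absolute constant in every norm. The theorem also allows us to compute $\omega_N$ by exhibiting a test and a prior.

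\subsection{From detection to a predictive direction}
For prediction we need a vector that correlates with $\theta$, and we need to find it without knowing the noise covariance. Two further observations that are nearly pure noise are enough.

\begin{prop}\label{Pdir}
Let $T$ be a body, $M\ge6$ and $t>\omega_M(T)$. There is a continuous map $v:(\R^p)^3\to B$, depending only on $T$, $M$ and $t$, with the following property. Let $\xi_1,\xi_2,\xi_3$ be independent $\Nor(0,\Omega)$ vectors with $0\preceq\Omega\preceq I$, and let
\[
Y_1=\theta+e_1+\xi_1,\qquad Y_2=e_2+\xi_2,\qquad Y_3=e_3+\xi_3,
\]
for fixed vectors with $h_T(\theta)\ge23C_1^2t$ and $|e_j|\le\sqrt M/100$. Then
\[
\PP\left(v(Y_1,Y_2,Y_3)^T\theta\ge\sqrt M/4\right)\ge1-3e^{-M/2000}.
\]
\end{prop}
\begin{proof}
Take a majorant with $\PP(\psi(\zeta)>t)\le e^{-M}$. Put $t'=2\sqrt2C_1t$, and define
\[
\pi(z)=\PP(\psi(z+\zeta)>t'),\qquad H_0=\{\pi\le e^{-M/2}\},\qquad H_1=\{\pi\ge1/2\}.
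\]
By Cauchy--Schwarz, $\pi(z')^2\le\pi(z)e^{|z-z'|^2}$. Hence the distance between $H_0$ and $H_1$ is at least $(M/2-\log4)^{1/2}\ge\sqrt M/2$.

Let $W$ have independent $\Nor(0,\Omega)$ real and imaginary parts. If we add to $W+\zeta$ an independent complex Gaussian vector whose parts have covariance $I-\Omega$, we obtain the law of $\sqrt2\zeta$. Proposition \ref{Pcw}, applied conditionally on $W+\zeta$, gives
\[
\E\pi(W)=\PP(\psi(W+\zeta)>t')\le2\,\PP(\psi(\sqrt2\zeta)>\sqrt2t)\le2e^{-M}.
\]
The same proposition gives $\E[1-\pi(\theta+W)]\le C_1t'/h_T(\theta)\le1/8$. By Markov's inequality, each of the events $W\in H_0$ and $\theta+W\in H_1$ has probability at least $3/4$. Let $f_0$ be the distance to $H_0$. By concentration around the median, with probability at least $1-2e^{-M/800}$,
\begin{equation}\label{ends}
f_0(\xi_2+i\xi_3)\le0.05\sqrt M,\qquad f_0(\theta+\xi_1+i\xi_3)\ge0.45\sqrt M.
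\end{equation}

Let $f$ be a smooth $1$-Lipschitz function with $|f-f_0|\le\sqrt M/100$, and let $\nabla f$ be its gradient in the real part. Define
\[
z_\varphi=Y_1\sin\varphi+Y_2\cos\varphi+iY_3,\qquad v=\int_0^{\pi/2}\nabla f(z_\varphi)\cos\varphi\,d\varphi\ \in B.
\]
Differentiating along this path gives $f(z_{\pi/2})-f(z_0)\le v^T\theta+Q+0.02\sqrt M$, where
\[
Q=\int_0^{\pi/2}\nabla f(z_\varphi)^T(\xi_1\cos\varphi-\xi_2\sin\varphi)\,d\varphi.
\]
We bound $Q$ by the rotation argument of Maurey and Pisier \citep{pisier1986}. For each $\varphi$, the vector $\xi_1\cos\varphi-\xi_2\sin\varphi$ is $\Nor(0,\Omega)$ and independent of $z_\varphi$. Jensen's inequality gives $\E e^{\lambda Q}\le e^{\pi^2\lambda^2/8}$, so $\PP(Q>0.05\sqrt M)\le e^{-M/2000}$. Under (\ref{ends}), accounting for the $e_j$ and for $f-f_0$, we have $f(z_{\pi/2})-f(z_0)\ge0.34\sqrt M$. Outside the exceptional events, $v^T\theta\ge0.27\sqrt M$.
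\end{proof}

\section{Semi-supervised linear regression}\label{S3}
\subsection{The minimax error}
We can now state the main result. In (\ref{rho}) we set $\rho=\infty$ if $r_n=\infty$.

\begin{Thm}\label{T2}
There are absolute constants $c,C>0$ such that the following holds under Assumptions \ref{A1} and \ref{A2}. For all $n\ge1$ and $m\ge0$,
\[
\Err(n,m)\ge c\,\rho(40n,\,n+m),\qquad \Err(n,\infty)\ge r_{40n}/16.
\]
If $n+m\ge Ck\log p$, then also
\[
\Err(n,m)\le C\rho(cn,\,n+m),
\]
and this upper bound holds with procedures that return linear predictors.
\end{Thm}

The two bounds are proved in the next two subsections. The bound on $\Err(n,\infty)$ is essentially due to \cite{mendelson2017}. We include its proof because it follows quickly from the tools we need for the second term of $\rho$.

\subsection{The lower bound}
We will turn an accurate procedure into a test by running it on simulated labels. Noiseless labels cause a difficulty, since a procedure may read them to infinite precision. We overcome it by adding a self-similar random vector to $\beta$, which makes the distribution of the labels absolutely continuous.

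Let $\Gamma=I+aa^T$ for some $a\in\R^p$. Write the $N$ covariate vectors as $x_i=\xi_i+u_ia$, with independent standard Gaussian $\xi_i\in\R^p$ and $u_i\in\R$. Let $\mathcal F$ be the $\sigma$-field generated by these variables and by the randomization of the procedure.

\begin{prop}\label{Psim}
Suppose that a procedure has accuracy $\eta$ for this $\Gamma$ and all $\beta\in K$, with noiseless labels. Let $D(\delta)\ge7n$, $t\in K_\delta$ and $\ell=\frac78a^Tt$. Run the procedure with the labels $\ell u_i+e_i$, $i\le n$, where $e$ is independent of $\mathcal F$ and uniform on the centered ball of radius $10\delta\sqrt n$ in $\R^n$. Call the run successful if its output is within $\eta+\delta/8$ of $x\mapsto\frac78x^Tt$ in $L^2(\Nor(0,\Gamma))$. Then, with probability at least $0.9$,
\[
\PP(\text{success}\mid\mathcal F)\ge e^{-14n}.
\]
\end{prop}
\begin{proof}
We first find a $\delta/8$-separated set $F\subset K_\delta\cap a^\perp$ with at least $e^{7n}/8\ge2\cdot40^n$ points. Start from a largest $\delta/2$-separated subset of $K_\delta$, which suffices if $a=0$. Otherwise, let $t_*$ maximize $a^Ts$ over $s\in K_\delta$, and put $\lambda(s)=a^Ts/a^Tt_*\in[-1,1]$. At least one eighth of the points have $\lambda(s)$ in a common interval of length $1/4$. Their images $(s-\lambda(s)t_*)/2$ form the required set.

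Let $t_0,t_1,\ldots$ be independent and uniform on $F$, independently of $\mathcal F$, and set
\[
\mu=\frac{39}{40}\sum_{j\ge0}40^{-j}t_j\in K_\delta\cap a^\perp,\qquad \beta=\frac78t+\frac18\mu\in K_\delta.
\]
Two independent sequences first differ at index $j$ with probability at most $|F|^{-j}$. In that case
\[
|\mu-\mu'|\ge40^{-j}\left(\frac{39}{40}\cdot\frac\delta8-\frac{2\delta}{40}\right)\ge40^{-j}\frac{\delta}{16}.
\]
Summing over $j$ gives $\E|\beta-\beta'|^{-n}\le2(128/\delta)^n$.

Let $G$ have rows $\xi_1,\ldots,\xi_n$. The true labels are $\ell u_i+(G\beta)_i$. We apply the Fourier argument of \cite{kaufman1968}. If $\hat q$ is the characteristic function of $G\beta$ given $\mathcal F$, then
\[
\E\int_{\R^n}|\hat q(y)|^2dy=\E\int_{\R^n}e^{-|y|^2|\beta-\beta'|^2/2}dy=(2\pi)^{n/2}\,\E|\beta-\beta'|^{-n}.
\]
By Plancherel's theorem, $G\beta$ almost surely has a conditional density $q$, and $\E\int q^2\le2(2\pi)^{-n/2}(128/\delta)^n$. The ball supporting $e$ has volume $V\le(10\delta\sqrt{2\pi e})^n$. Thus $J=V\int q^2$ satisfies $\E J\le2(1280\sqrt e)^n\le e^{9n}$.

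Let $H$ be the set of points of this ball that give a successful run. It is determined by $\mathcal F$. We have $\|\beta-\frac78t\|_\Gamma=|\mu|/8\le\delta/8$ and $\PP(|G\beta|>10\delta\sqrt n)\le0.01$. The accuracy of the procedure therefore gives $\PP(G\beta\in H)\ge0.98$. By Markov's inequality, with probability at least $0.92$ we have both $\int_Hq\ge1/2$ and $J\le25e^{9n}$. On this event, Cauchy--Schwarz gives
\[
\PP(e\in H\mid\mathcal F)\ge\frac{\left(\int_Hq\right)^2}{J}\ge\frac{e^{-9n}}{100}\ge e^{-14n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{T2}]
Let a procedure have accuracy $\eta>0$. By generating the noise itself, it gives a procedure with the same accuracy for noiseless labels. Put $R=16\eta$.

\textit{Step 1: the labels.} Take $\Gamma=I$, and let $F$ be a largest $R/2$-separated subset of $K_R$. If $D(R)\ge7n$, apply Proposition \ref{Psim} with $a=0$, $\delta=R$ and each $t\in F$. The simulated labels do not depend on $t$. The success events are disjoint, because $2(\eta+R/8)<\frac78\cdot\frac R2$. Hence $0.9\,e^{D(R)-14n}\le1$, and in all cases $D(R)\le15n$.

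Suppose that $\sigma>0$ and $|F|\ge2$. The procedure identifies a point of $F$ with probability at least $0.99$. The Kullback--Leibler divergence of each corresponding data distribution from the one with $\beta=0$ is at most $nR^2/(2\sigma^2)$. Fano's inequality gives
\[
0.9D(R)\le0.99D(R)-0.057\le nR^2/(2\sigma^2).
\]
In all cases, then, $D(R)(1+\sigma^2/R^2)\le16n$.

This argument uses a single covariance, so after whitening it also applies to $\Gamma=I+\lambda\Pi_k$, where $\Pi_k$ is an orthogonal projection of rank $k$. For large $\lambda$, the body $K$ contains a $k$-dimensional ball of $\Gamma$-radius $R$, and its local entropy in this norm is at least $k\log2$. Thus $k(1+\sigma^2/R^2)\le24n$. Adding the two bounds gives $r_{40n}\le R$. This step remains valid when $\Gamma$ is known, which proves the bound on $\Err(n,\infty)$.

\textit{Step 2: a test.} Suppose that $D$ exceeds $15n$ at some scale. Choose $\delta=2^{-j}R$, with $j\ge1$, such that $D(2\delta)\le15n<D(\delta)$. Put $N'=20N$, $b=2\sqrt{N+N'}$ and $\ell=1800\eta$.

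Given $Y=\theta+\xi$, draw independently a standard Gaussian vector $u\in\R^{N+N'}$ and a standard Gaussian $(N+N')\times p$ matrix $G'$. Accept $\theta=0$ if $|u|>b$, which has probability at most $1/4$. Otherwise form
\[
X=uY^T/b+(I-uu^T/b^2)^{1/2}G'.
\]
Given $u$, the rows $x_i$ of $X$ are independent $\Nor(u_ia,I)$ vectors, where $a=\theta/b$. So on the event $|u|\le b$, the pair $(X,u)$ follows the model of Proposition \ref{Psim}. We compute the probabilities below in that model. Restricting to $|u|\le b$ cannot raise the size, and lowers the power by at most $1/4$.

Run the procedure $\lceil e^{16n}\rceil$ times on the first $N$ rows, with the same internal randomization and with labels $\ell u_i+e_i$, using an independent $e$ each time. Reject if some output $\hat f$ satisfies
\begin{equation}\label{reject}
\sum_{i>N}\left(\hat f(x_i)/\ell-u_i\right)^2\le N'/400.
\end{equation}
If $\theta=0$, then $(u_i)_{i>N}$ is independent of all the predictions. A ball of radius $\sqrt{N'}/20$ in $\R^{N'}$ has Gaussian measure at most $(\sqrt e/20)^{N'}\le e^{-2N'}$. The size is therefore at most $e^{17n-2N'}\le e^{-N'}$.

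If $h_{K_\delta}(\theta)\ge\frac87\ell b$, there is $t\in K_\delta$ with $\frac78a^Tt=\ell$. By Proposition \ref{Psim}, some run is successful with probability at least $0.9(1-e^{-e^2})$. Consider the first such run. For $i>N$ we have $\frac78x_i^Tt=\ell u_i+\frac78\xi_i^Tt$, so the conditional root mean square of $\hat f(x_i)-\ell u_i$ is at most $\eta+\delta\le9\eta$. By Markov's inequality, (\ref{reject}) holds with conditional probability at least $0.99$. The power is thus at least $0.89-0.25>1/2$, and $s_{N'}(K_\delta)\le C\eta\sqrt N$.

\textit{Step 3: the width.} Theorem \ref{T1} and the inclusion $K_{2\delta}\subset2K_\delta$ give $\omega_{N'}(K_{2\delta})\le C\eta\sqrt N$. Since $D(2\delta)\le N'$, Proposition \ref{Ploc}(b) gives
\[
\omega_N(K_R)\le\omega_{N'-1}(K_R)\le C\eta\sqrt N.
\]
If instead $D\le15n$ at every scale, the same bound follows by letting $r\to0$ in Proposition \ref{Ploc}(b) at level $N'$, using (\ref{twobounds}). Together with $r_{40n}\le R$, this proves $\rho(40n,N)\le C\eta$.
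\end{proof}

\subsection{The upper bound}
The estimator has two stages. The first uses only covariates and builds a finite set of candidate coefficient vectors, which need not lie in $K$. The second chooses among them by least squares.

\begin{prop}\label{Pcand}
Let $N\ge Ck\log p$, and let $r>0$ satisfy $D(r)\le N$. Put $R=r+\omega_N(K_r)/\sqrt N$ and $M=\lfloor N/12\rfloor$. There is a number $s\in[R,CR]$ and a construction of a finite set $\mathcal C\subset\R^p$ from $5M$ covariate vectors such that, under Assumption \ref{A2}, the following holds with probability at least $0.995$. For every $\beta\in K$, some point of $\mathcal C$ is within $\Gamma$-distance $s$ of $\beta$, and for every integer $j\ge1$ at most $e^{Cj(k+D(r))}$ points of $\mathcal C$ are within $\Gamma$-distance $2^js$ of $\beta$.
\end{prop}
\begin{proof}
Split the vectors into five $M\times p$ matrices $X_j=U_jA^T+G_j$, $j=0,\ldots,4$. Here $U_j$ is a standard Gaussian $M\times k$ matrix, independent of $G_j$, whose rows are $\Nor(0,\Omega)$. Except with probability $Ce^{-cM}$, all singular values of every $U_j$ lie in $[\sqrt M/2,2\sqrt M]$, and $\|G_0\|\le2\sqrt M+\sqrt p$. We work on these events. Put $T=2K_R$. Proposition \ref{Ploc}(b) gives $\omega_M(T)<t$ for $t=CR\sqrt M$. Let $v$ be the corresponding map of Proposition \ref{Pdir}, and let
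\[
\lambda=\max\left\{2R,\ 92C_1^2t/\sqrt M\right\}\le CR.
\]

\textit{Step 1: reducing very strong factors.} Let $E$ be the row space of $X_0$, let $\Pi$ be the orthogonal projection onto $E^\perp$, and put $A_1=\Pi A$. Since $U_0A_1^T=-G_0\Pi$, we have $\|A_1\|\le6\sqrt p$. Put $\varepsilon=1/(600\sqrt p)$.

\textit{Step 2: a list of directions.} Draw a set $\mathcal W$ of $\lceil e^M\rceil$ independent uniform unit vectors in $\R^M$, and let
\[
\mathcal V=\{0\}\cup\left\{v(\Pi X_1^Tw_1,\Pi X_2^Tw_2,\Pi X_3^Tw_3):\ w_1,w_2,w_3\in\mathcal W\right\}\subset B.
\]
We claim that, except with probability $Ce^{-cM}$,
\begin{equation}\label{support}
h_T(A_1\alpha)\le\lambda|\alpha|+2\lambda\,h_{\mathcal V}(A_1\alpha)\qquad\text{for all }\alpha\in\R^k.
\end{equation}
Let $\mathcal A=\{\alpha:|\alpha|\le1,\ h_T(A_1\alpha)\ge\lambda\}$, and let $\mathcal A_0\subset\mathcal A$ be an $\varepsilon$-net of it. By the assumption on $N$, we can take $|\mathcal A_0|\le(3/\varepsilon)^k\le e^{M/4000}$.

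Fix $|\alpha|\le1$ and condition on $U_j$. A unit vector $w$ satisfies
\begin{equation}\label{hit}
|U_j^Tw-\sqrt M\alpha/4|\le\varepsilon\sqrt M
\end{equation}
whenever its projection onto the column space of $U_j$ lies in a certain ball of radius $\varepsilon/2$, whose center has norm at most $1/2$. For uniform $w$, this projection has density proportional to $(1-|y|^2)^{(M-k-2)/2}$ on the unit ball. So (\ref{hit}) has probability at least $(\varepsilon/2)^k(7/16)^{M/2}\ge e^{-3M/4}$, and $\mathcal W$ contains a solution except with probability $\exp(-e^{M/4})$.

For each $\alpha\in\mathcal A_0$, choose $w_1\in\mathcal W$ solving (\ref{hit}) with $j=1$. Choose $w_2,w_3$ solving it with $j=2,3$ and with $0$ in place of $\alpha$. These choices serve only the analysis, and they do not depend on $G_1,G_2,G_3$. Conditionally on all other variables, the vectors $\Pi X_j^Tw_j$ satisfy the hypotheses of Proposition \ref{Pdir}, with $\theta=\sqrt MA_1\alpha/4$ and noise covariance $\Pi\Omega\Pi\preceq I$. A union bound gives $h_{\mathcal V}(A_1\alpha)\ge1$ on $\mathcal A_0$, except with probability $Ce^{-cM}$. Since $\varepsilon\|A_1\|\le1/100$, it follows that $h_{\mathcal V}(A_1\alpha)\ge1/2$ on $\mathcal A$.

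If $h_T(A_1\alpha)>\lambda|\alpha|$, we can rescale $\alpha$ so that $h_T(A_1\alpha)=\lambda$, and then $\alpha\in\mathcal A$. This proves (\ref{support}), since the remaining case follows from $h_{\mathcal V}\ge0$.

\textit{Step 3: replacing $T$ by a set of small Gaussian width.} Inequality (\ref{support}) compares the support functions of two compact convex sets in $\R^k$. It shows that for every $b\in T$ there is $b_1\in2\lambda\,\mathrm{conv}(\mathcal V)$ with $|A^T\Pi(b-b_1)|\le\lambda$. Also $|b-b_1|\le3\lambda$. The point $b_2=b_1+(I-\Pi)(b-b_1)$ belongs to
\[
S=2\lambda\,\mathrm{conv}(\mathcal V)+(E\cap3\lambda B),
\]
and $\|b-b_2\|_\Gamma=\|\Pi(b-b_1)\|_\Gamma\le4\lambda$. Put $R_1=9\lambda$. Since $|\mathcal V|\le e^{4M}$ and $\dim E\le M$, we have shown that $S\subset R_1B$, that $w(S)\le R_1\sqrt M$, and that every point of $T$ is within $\Gamma$-distance $R_1$ of $S$.

\textit{Step 4: discretization.} The set $S$ is independent of $X_4$. By Chevet's inequality and concentration, $\sup_{b\in S-S}|G_4b|\le6R_1\sqrt M$ except with probability $e^{-M/2}$. Hence, for all $b\in S-S$,
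\[
\tfrac12|A^Tb|-6R_1\le|X_4b|/\sqrt M\le2|A^Tb|+6R_1.
\]
Let $S_0$ be a maximal $8R_1$-separated subset of $S$ in the seminorm $|X_4\cdot|/\sqrt M$, chosen greedily from a dense sequence. Distinct points of $S_0$ have images under $A^T$ at distance greater than $R_1$. Every point of $S$ is within $\Gamma$-distance $28R_1+2R_1$ of $S_0$.

Let $F$ be a maximal $R$-separated subset of $K$, so that $K\subset F+T$. Set $\mathcal C=F+S_0$ and $s=31R_1$. The approximation claim follows. For the count, suppose that $b\in F$, $b'\in S_0$ and $\|b+b'-\beta\|_\Gamma\le2^js$. Since $\Gamma\succeq I/2$, we have $|b-\beta|\le C2^jR$. Proposition \ref{Ploc}(a) leaves at most $e^{CjD(r)}$ choices of $b$. Given $b$, the point $A^Tb'$ lies in a ball of radius $2^js$ in $\R^k$, which leaves at most $(1+62\cdot2^j)^k$ choices of $b'$. The total failure probability is $Ce^{-cM}\le0.005$.
\end{proof}

The second stage is least squares over a net, as in \cite{mendelson2017}. For use in Section \ref{S4}, we allow a link function $g$ such that
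\begin{equation}\label{link}
\kappa(z-z')\le g(z)-g(z')\le z-z'\qquad\text{for all }z\ge z',
\end{equation}
where $0<\kappa\le1$. The linear model is the case $g(z)=z$ and $\kappa=1$.

\begin{prop}\label{Psel}
Let $y=g(x^T\beta)+\epsilon$, with independent $x\sim\Nor(0,\Gamma)$ and $\epsilon\sim\Nor(0,\sigma^2)$. Let $\mathcal C$ be a fixed finite set with a point $t_0$ within $\Gamma$-distance $s>0$ of $\beta$, and with at most $e^{jd}$ points within $\Gamma$-distance $2^js$ for every $j\ge1$, where $d\ge1$. Given $n\ge Cd(1+\sigma^2/s^2)$ labeled pairs, a minimizer $\hat\beta$ of $\sum_i(y_i-g(x_i^Tt))^2$ over $t\in\mathcal C$ satisfies $\|\hat\beta-\beta\|_\Gamma\le C_\kappa s$ with probability at least $0.995$. The constant $C_\kappa$ depends only on $\kappa$.
\end{prop}
\begin{proof}
Let $\Delta_t$ be the vector with entries $g(x_i^Tt)-g(x_i^T\beta)$. Then $\hat\beta$ minimizes $L(t)=|\Delta_t|^2-2\sum_i\epsilon_i\Delta_{t,i}$. We have $\E|L(t_0)|\le ns^2+2\sigma s\sqrt n\le3ns^2$, so $L(t_0)\le3000ns^2$ with probability at least $0.999$.

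Put $\vartheta=s^2/(s^2+\sigma^2)$ and $\mu=\vartheta/(4s^2)$. If $\|t-\beta\|_\Gamma=\lambda s$, integrating first over the noise and then over the covariates gives
\[
\E e^{-\mu L(t)}\le\E e^{-\mu|\Delta_t|^2/2}\le\left(1+\vartheta\kappa^2\lambda^2/4\right)^{-n/2}\le(\kappa\lambda/2)^{-\vartheta n}.
\]
The last step uses $1+\vartheta z\ge(1+z)^\vartheta$ for $z\ge0$. Consequently $\PP(L(t)\le3000ns^2)\le\lambda^{-\vartheta n/2}$ whenever $\lambda\ge2^{j_0}$, where $j_0\ge1$ depends only on $\kappa$. A union bound over the shells $2^j<\lambda\le2^{j+1}$ gives
\[
\sum_{j\ge j_0}e^{(j+1)d}\,2^{-j\vartheta n/2}\le0.001,
\]
because $\vartheta n\ge Cd$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T2}]
We may assume $r_{cn}<\infty$. Let $r>r_{cn}$, so that $(k+D(r))(1+\sigma^2/r^2)\le cn$ and in particular $D(r)\le N$. Reserve $\lceil n/2\rceil$ labeled pairs. At least $5\lfloor N/12\rfloor$ covariate vectors remain, and we use them to build $\mathcal C$ by Proposition \ref{Pcand}. For small enough $c$, Proposition \ref{Psel} applies to the reserved pairs, conditionally on $\mathcal C$, with $d=C(k+D(r))$. The predictor $x\mapsto x^T\hat\beta$ therefore has accuracy $C(r+\omega_N(K_r)/\sqrt N)$. Now let $r\downarrow r_{cn}$, using $K_r\subset(r/r_{cn})K_{r_{cn}}$ if $r_{cn}>0$ and (\ref{twobounds}) otherwise.
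\end{proof}

\subsection{When are unlabeled data useful?}
In this subsection we assume $n\ge Ck\log p$, so that both bounds of Theorem \ref{T2} apply for every $m\ge0$. Up to constant factors in the error and in $n$, the ratio between the best supervised error and the error under total information is
\[
\frac{\rho(n,n)}{r_n}=1+\frac{\omega_n(K_{r_n})}{r_n\sqrt n},
\]
whenever $0<r_n<\infty$. Since $r_n$ is nondecreasing in $\sigma$ and $\omega_n(K_r)/r$ is nonincreasing in $r$, this ratio is largest at \textit{low} noise. In contrast, the estimators of \cite{yuval2022} improve on least squares at high noise.

Combining Theorem \ref{T2} with (\ref{twobounds}) gives, for every body $K$,
\[
\frac{r_{40n}^2}{256}\ \le\ \Err(n,\infty)^2\ \le\ \Err(n,m)^2\ \le\ Cr_{cn}^2\left(1+\sqrt{\frac p{n+m}}\right).
\]
In the same sense as above, unlabeled data reduce the squared error by at most a factor of order $1+\sqrt{p/n}$, and $p$ unlabeled observations are as good as total information. For $\ell_q$ constraints we can give the whole dependence on $m$.

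\begin{prop}\label{Plq}
Let $\Sigma=I$ and $K=\{\beta:\|\beta\|_q\le\tau\}$, with $1<q\le2$. If $p\ge60n$ and $n\ge Ck\log p$, then for all $m\ge0$,
\[
c_q\left(r_{40n}^2+\frac{\tau^2p^{1-1/q}}{(n+m)^{1/q}}\right)\le\Err(n,m)^2\le C_q\left(r_{cn}^2+\frac{\tau^2p^{1-1/q}}{(n+m)^{1/q}}\right),
\]
where $c_q,C_q>0$ depend only on $q$.
\end{prop}
\begin{proof}
By scaling, take $\tau=1$, and put $q'=q/(q-1)\ge2$. The body $K$ contains a Euclidean ball of dimension $60n$ and radius $(60n)^{1/q'-1/2}$. At that radius $D\ge60n\log2>40n$. Hence $r_{cn}\ge r_{40n}\ge N^{1/q'-1/2}/8$. It suffices to show, for $r\ge N^{1/q'-1/2}/8$, that $r\sqrt N+\omega_N(K_r)$ is of the order of
\[
R=r\sqrt N+(pN)^{1/(2q')}.
\]

For the upper bound we construct a test. Put $\Lambda=\max(1,R^{q'}/N)$, so that $p\le\Lambda^2N$ and $\Lambda N\le(8R)^{q'}$. Let $\phi(z)=\min(|z|^{q'},\Lambda z^2)$ and $Q=\sum_j\phi(\theta_j)$. Splitting the coordinates according to which term attains the minimum gives
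\begin{equation}\label{split}
h_{K_r}(\theta)\le Q^{1/q'}+r\sqrt{Q/\Lambda}.
\end{equation}
Consider the statistic $W=\sum_j(\phi(Y_j)-\E\phi(\xi_j))$. We have
\[
\E\left[\phi(\xi_1)^2e^{\phi(\xi_1)/(4\Lambda)}\right]\le\E\left[|\xi_1|^{2q'}e^{\xi_1^2/4}\right]\le C_q.
\]
Under $\theta=0$, it follows that $\E e^{W/(4\Lambda)}\le e^{C_qp/\Lambda^2}\le e^{C_qN}$. So the test that rejects when $W>C_q'\Lambda N$ has size at most $e^{-N}$, for a suitable $C_q'$.

Let $\mu(z)=\E\phi(z+\xi_1)-\E\phi(\xi_1)$. The function $\phi$ is the sum of $\min(|z|^{q'},1)$ and a nondecreasing function of $|z|$. The second summand contributes a nonnegative amount to $\mu$, so $\mu(z)\ge c_q\min(z^2,1)$. Also $\mu(z)\ge\phi(z)/2-\E|\xi_1|^{q'}$. Together these bounds give $\mu(z)\ge c_q\phi(z)$.

The variance of $\phi(z+\xi_1)$ is at most $C_q$ for $|z|\le1$. For $|z|>1$ it is at most $C_q\Lambda\phi(z)$, by the Gaussian Poincar\'e inequality and the bounds $(\phi')^2\le(q')^2\Lambda\phi$ and $\phi(z+z')\le2^{q'}(\phi(z)+\phi(z'))$. Thus $W$ has mean at least $c_qQ$ and variance at most $C_q(\Lambda^2N+\Lambda Q)$. By Chebyshev's inequality, the power is at least $1/2$ once $Q\ge C_q''\Lambda N$. By (\ref{split}), this holds when $h_{K_r}(\theta)\ge C_qR$. Theorem \ref{T1} gives $\omega_N(K_r)\le C_qR$.

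For the lower bound, if $p\le N$ then $R\le9r\sqrt N$ and there is nothing to prove. Otherwise, let $\theta$ have independent entries, each a random sign with probability $\sqrt{N/p}$ and zero otherwise. Then
\[
\E e^{\theta^T\theta'}=\left(1+(\cosh1-1)N/p\right)^p\le e^{0.55N}.
\]
With probability at least $1/2$ there are at least $J=\sqrt{pN}/2\ge N/2$ nonzero entries. After conditioning on this event, the expectation is at most $4e^{0.55N}\le e^N/5$. On this event, $h_{K_r}(\theta)\ge\min(J^{1/q'},r\sqrt J)\ge cJ^{1/q'}$. Theorem \ref{T1} gives $\omega_N(K_r)\ge c(pN)^{1/(2q')}$.
\end{proof}

For example, let $\sigma=0$. The entropy bounds of \cite{schutt1984} give $r_{cn}^2\le C_q\tau^2(\log p/n)^{2/q-1}$. Unlabeled data then reduce the minimax squared error by a factor of $(p/n)^{1-1/q}$, up to a logarithmic factor. The Gaussian width would suggest the term $\tau^2p^{2-2/q}/N$, which exceeds the correct one by a factor of $(p/N)^{1-1/q}$.

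\section{Semi-supervised generalized linear models}\label{S4}
The candidate set was built without labels, so it can be used with a nonlinear link. Suppose that $y=g(x^T\beta)+\epsilon$ in Assumption \ref{A1}, where $g$ is known and satisfies (\ref{link}). The Leaky ReLU function is an example. Define accuracy and $\Err(n,m)$ as before, with the target $g(x_0^T\beta)$ in place of $x_0^T\beta$.

\begin{Thm}\label{T3}
In this model, under Assumption \ref{A2}, we have $\Err(n,m)\ge c\kappa\,\rho(40n,n+m)$. If $n+m\ge Ck\log p$, then $\Err(n,m)\le C_\kappa\,\rho(cn,n+m)$, where $C_\kappa$ depends only on $\kappa$.
\end{Thm}
\begin{proof}
For the upper bound, combine Propositions \ref{Pcand} and \ref{Psel} as before, and predict by $g(x^T\hat\beta)$. Its error is at most $\|\hat\beta-\beta\|_\Gamma$, since $g$ is $1$-Lipschitz.

For the lower bound, let $\hat f$ have accuracy $\eta$. Then $g^{-1}\circ\hat f$ predicts $x^T\beta$ with accuracy $\eta/\kappa$. Labels for this model can be generated from noiseless linear labels, by applying $g$ and adding noise. We thus obtain a procedure with accuracy $\eta/\kappa$ for the noiseless linear model. The proof of the lower bound in Theorem \ref{T2} used only such a procedure and Fano's inequality. The divergence bound in Fano's inequality remains valid because $g$ is $1$-Lipschitz.
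\end{proof}

\section{Discussion}\label{S5}
\subsection{Summary}
For Gaussian covariates in an approximate factor model with a given reference matrix, and $n+m\ge Ck\log p$, we found the semi-supervised minimax error under every symmetric convex constraint, up to constant factors in the error and in $n$. The labels determine the scale $r_n$ through the local entropy. The total number of covariate vectors determines whether that scale can be reached, through the complex width. Since the lower bound covers all predictors, the gains identified here cannot be recovered by a better supervised method.

\subsection{The assumptions}
The reference matrix $\Sigma$ is used to choose the majorant and the net of $K$. We have not characterized the minimax error when no such reference is available. The condition $n+m\ge Ck\log p$ comes from the enumeration in Proposition \ref{Pcand}, and we do not know whether its logarithm is necessary. Gaussian covariates are used throughout, in particular for the rotation invariance behind Propositions \ref{Pcw} and \ref{Pdir}. Our upper bounds hold at fixed confidence and do not control the mean squared error. Condition (\ref{link}) excludes the ReLU, ELU and logistic links.

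\subsection{Computation}
The estimator enumerates exponentially many linear combinations of the covariate vectors, and the degree of the majorant is unrestricted. A natural next question is which constraints admit a nearly optimal majorant of low degree, and whether such a majorant leads to an efficient semi-supervised algorithm.

\end{document}
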